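# Primal–Dual Point-Based Planning in POMDPs with the Optimal Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to plan $\epsilon$-optimally in a discounted partially observable Markov decision process (POMDP) whose beliefs lie in a $d$-dimensional affine space, as they do when there are $d+1$ hidden states. Existing guarantees for grid-based and point-based planning require order $\epsilon^{-d}$ beliefs in the worst case, and existing hardness results do not say whether this exponent is necessary. We show that it can be halved. Our deterministic algorithm indexes each value vector by the sum of a belief and a slope, and it retrieves vectors by a cutting-plane search that does not amplify earlier errors. For fixed $d$, it runs in time $\epsilon^{-d/2}$ times a polynomial in the input length and the effective horizon. We also prove that, under the Strong Exponential Time Hypothesis, no algorithm achieves an exponent below $d/2$. The lower bound holds for every $d\ge1$ and every fixed rational discount factor, even if the hidden state is revealed with probability $0.99$ at each step.

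## I. Introduction

Robots, dialogue systems and maintenance schedulers must act without seeing the state of their environment, and the POMDP is the standard model for such agents [1], [2]. Planning in a known POMDP is also the computational core of model-based reinforcement learning under partial observability. The planner works with the *belief*, the posterior distribution of the hidden state, so it faces a continuous dynamic program even when the model is finite. If the beliefs have dimension $d$, the usual cost of accuracy $\epsilon$ is of order $\epsilon^{-d}$. This is the *curse of dimensionality* of POMDP planning. To our knowledge, the true exponent has remained open for every $d$, including the case of two hidden states.

Grid-based and point-based methods give the best known worst-case exponent. Lovejoy [3] interpolates the value function on a regular grid. Point-based value iteration [4] stores one linear function per belief, and its error bound is proportional to the covering radius of the stored beliefs. Smith and Simmons [5] weight this radius by reachability, and Hsu, Lee and Rong [6] bound the planning time by a polynomial in the covering number of the reachable beliefs. However, these analyses all charge an error that is linear in the distance to a stored belief, which leads to the exponent $d$. Bounds for tree search [7] and for short-memory planning in observable POMDPs [8] avoid the dimension, but they raise the number of actions to a power of order $\log(1/\epsilon)$.

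Complexity theory explains why general POMDPs are difficult. Finite-horizon planning is PSPACE-hard [9], approximation is hard as well [10], and a conditional quasipolynomial lower bound holds under observability [8]. Yet these reductions let the number of states grow. Undecidability is known for probabilistic automata of fixed dimension [11], but it concerns undiscounted problems. None of these results identifies the exponent of $1/\epsilon$ in a given dimension.

Convex geometry points to a smaller exponent. By the results of Dudley [12] and of Bronshtein and Ivanov [13], a Lipschitz convex function on a bounded $d$-dimensional domain is within $\epsilon$ of a maximum of $\mathcal O(\epsilon^{-d/2})$ affine functions. The same rate governs max-plus approximation in optimal control [14]. Arya, da Fonseca and Mount [15] give data structures of this size that answer approximate directional queries on a given polytope in polylogarithmic time. These are the closest antecedents of our upper bound. They approximate a single convex object, whereas a planner must carry an implicitly defined one through many Bellman steps. They also leave open whether a planner could do better by never representing the value function.

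Two obstacles have to be overcome. *(i) Fast evaluation can amplify errors.* Scanning all stored vectors in every backup would square the running time and restore the exponent $d$. An approximate search avoids the scan, but its answers are not the tangents of any convex function, and losing a constant factor in each sweep would destroy the contraction. We design a search that passes inherited error through with coefficient one. *(ii) A tight reduction has no spare states.* All $d$ belief coordinates are needed to store data, so no hidden state can serve as a clock. We keep the clock in the coarse position of the belief and the data in its fine position. Our contributions are the following.

- We give a deterministic algorithm, Primal–Dual Value Iteration (PDVI), that computes an $\epsilon$-optimal controller. For fixed $d$ and effective horizon $H$, it uses $\tilde{\mathcal O}(H(H/\epsilon)^{d/2})$ point-based backups. Each backup inspects only polylogarithmically many stored vectors per action–observation pair (Theorem 1).
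- We prove that the exponent $d/2$ is optimal among all algorithms under the Strong Exponential Time Hypothesis (SETH), both for estimating the value and for choosing actions online (Theorem 2).
- We show that strong discounting, fast mixing and frequent observation of the state do not lower the exponent, even in combination.

*Notations:* $\Delta$ is the probability simplex in $\mathbb R^S$, with vertices $e_1,\dots,e_S$. The norm $\|\cdot\|$ is Euclidean, and $[n]=\{1,\dots,n\}$. Constants in $\mathcal O(\cdot)$ and the degree of $\mathrm{poly}(\cdot)$ may depend on $d$, and $\tilde{\mathcal O}$ also hides logarithmic factors. Time is measured on a random-access machine and includes the cost of rational arithmetic.

## II. Problem Formulation

### A. Discounted POMDPs

A POMDP has $S$ hidden states, $A$ actions and $O$ observations. After action $a$ in state $s$, the process moves to $s'$ and emits $o$ with probability $M_{a,o}(s,s')$. Action $a$ has reward vector $r_a\in[0,1]^S$. The initial belief is $b_0\in\Delta$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. A policy maps histories of actions and observations to actions. Its normalized value is

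$$V^\pi(b)=(1-\gamma)\,\mathbb E\Big[\sum_{t\ge0}\gamma^t r_{a_t}(s_t)\,\Big|\,s_0\sim b\Big]\in[0,1],$$

and $V^*=\sup_\pi V^\pi$.

Beliefs are row vectors. Observation $o$ has probability $\Pr(o\mid b,a)=bM_{a,o}\mathbf 1$. When this is positive, the next belief is $b^{a,o}=bM_{a,o}/\Pr(o\mid b,a)$. Exact value iteration starts from $V_0=0$ and sets

$$V_k(b)=\max_a\Big\{(1-\gamma)\langle r_a,b\rangle+\gamma\sum_o\Pr(o\mid b,a)\,V_{k-1}(b^{a,o})\Big\}.\tag{1}$$

We use three standard facts [1], [2]. The function $V^*$ is the fixed point of this recursion. We have $0\le V^*-V_k\le\gamma^k$. Each $V_k$ is a maximum of finitely many functions $\langle\alpha,\cdot\rangle$ with $\alpha\in[0,1]^S$.

### B. Belief Dimension

Let $\mathcal L$ be the linear span of the beliefs reachable from $b_0$, and let $\mathcal B=\mathcal L\cap\Delta$. The space $\mathcal L$ is invariant under each map $u\mapsto uM_{a,o}$, so $\mathcal B$ is closed under belief updates. The *belief dimension* is $d=\dim\mathcal B\le S-1$. The case $d=0$ is trivial, and we assume $d\ge1$. Our algorithm can also be run with $\mathcal B=\Delta$ and $d=S-1$.

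Choose vertices $\nu_0,\dots,\nu_d$ of $\mathcal B$ that span a simplex of maximum volume, as in a barycentric spanner [16]. We identify $x\in\mathbb R^d$ with $b(x)=\nu_0+\sum_i x_i(\nu_i-\nu_0)$, which turns $\mathcal B$ into a polytope $X$. A vector $\alpha\in[0,1]^S$ becomes the affine function $\alpha(x)=\langle\alpha,b(x)\rangle$. Appendix C verifies that

$$[0,1/d]^d\subseteq X\subseteq[-1,1]^d,\qquad \nabla\alpha\in[-1,1]^d.\tag{2}$$

### C. Performance Metric

The input is a POMDP and an accuracy $\epsilon\in(0,1/2]$. All its numbers are rationals with a common denominator of at most $L$ bits, where $L\ge\log_2(AO)$. We write $N$ for the total input length.

For a rational $\gamma$, the *accuracy exponent* $\mu(d,\gamma)$ is the infimum of all $\mu\ge0$ with the following property. Some algorithm approximates $V^*(b_0)$ within $\epsilon$ in time $N^{\mathcal O(1)}\epsilon^{-\mu}$ on every POMDP with discount $\gamma$ and belief dimension at most $d$. Grid methods give $\mu(d,\gamma)\le d$.

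## III. Motivating Example

The following example shows why a belief set chosen in advance cannot improve the exponent, and how slopes help.

*a) Scenario (betting or abstaining).* There are $d+1$ states. The state never changes and nothing is observed. We take $\mathcal B=\Delta$ and $x=(b_1,\dots,b_d)$, and we ask for accuracy at every belief, as in [4].

Fix a finite set $\mathcal P\subset X$ of backup points, and let $\delta=\frac13(d!\,|\mathcal P|)^{-1/d}$. Since $|\mathcal P|(2\delta)^d<1/d!=\operatorname{vol}X$, some $\bar x\in X$ has $\ell_\infty$ distance greater than $\delta$ from $\mathcal P$. There are $2d$ betting actions with expected rewards $\frac12\pm\frac12(x_i-\bar x_i)$. Abstaining pays $\frac12+\frac\delta4$. Thus

$$V^*(x)=\tfrac12+\tfrac12\max\{\|x-\bar x\|_\infty,\ \delta/2\}.$$

*b) Indexing by beliefs.* At every point of $\mathcal P$, some bet is strictly better than abstaining. Backups at $\mathcal P$, started from the zero vector, therefore use only bets. Every vector they produce has value at most $\frac12$ at $\bar x$, so the error there is at least $\delta/4$. Accuracy $\epsilon$ requires $|\mathcal P|=\Omega(\epsilon^{-d})$.

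*c) Indexing by belief plus slope.* To an index $y\in\mathbb R^d$, assign the minimizer over $X$ of $V^*(x)+\frac12\|x-y\|^2$. In the interior of $X$, this is the belief at which $y-x$ is a subgradient of $V^*$.

Suppose that $\|y-\bar x\|_1\le\frac12$. Whenever $\|x-\bar x\|_\infty>\delta/2$, moving $x$ slightly toward $\bar x$ decreases this objective. Hence the minimizer lies where abstaining is optimal. That region has volume at most $\delta^d$, but the set of indices leading to it has constant volume.

## IV. Primal–Dual Algorithm Design

Let $\eta$ be the largest power of $1/2$ that is at most $\epsilon/(8H)$, and let $K=\lceil H\rceil\lceil\log_2(2/\epsilon)\rceil$.

### A. Value Iteration via Table Lookups

Sweep $k$ builds a table of vectors. Given a belief, the procedure $\mathrm{Lookup}_k$ returns one vector from that table.

**Algorithm 1: Primal–Dual Value Iteration (PDVI)**

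1. Compute the coordinates of Sec. II-B. Let $\mathrm{Lookup}_0$ always return the zero vector.
2. For $k=1,\dots,K$, apply Algorithm 2 to the oracle $\mathrm{Backup}_k$ and obtain $\mathrm{Lookup}_k$.
3. Set $\alpha=\mathrm{Lookup}_K(b_0)$. Return $\hat v=\langle\alpha,b_0\rangle$ and the controller started at $\alpha$.

*1) Point-based backup.* On input $b\in\mathcal B$, the oracle $\mathrm{Backup}_k$ obtains $\alpha_{a,o}=\mathrm{Lookup}_{k-1}(b^{a,o})$ for every pair $(a,o)$. If $\Pr(o\mid b,a)=0$, it looks up $b_0$ instead. It then forms

$$\alpha_a=(1-\gamma)r_a+\gamma\sum_oM_{a,o}\,\alpha_{a,o}\in[0,1]^S.\tag{3}$$

It selects an action $a$ that maximizes $\langle\alpha_a,b\rangle$, and returns $\alpha_a$ with each entry rounded down to a multiple of $\eta$.

*2) Controller.* Each returned vector is a node of a finite-state controller. The node plays the selected action $a$ and, on observing $o$, moves to the node $\alpha_{a,o}$. The initial zero vector is a node that repeats an arbitrary action forever.

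### B. Table Construction via Slope Feedback

*1) Index grid.* Let $Y=[-2,2]^d$, $h=1/\lceil\sqrt{d/\eta}\,\rceil$ and $\mathcal G=Y\cap(h\mathbb Z)^d$. Write $\hat y$ for a nearest grid point to $y\in Y$. Then

$$|\mathcal G|\le(81d/\eta)^{d/2},\qquad\|y-\hat y\|^2\le\eta.\tag{4}$$

A grid point stands for a belief plus a slope. This is Minty's parametrization of a subdifferential [17], and it is the functional form of the constructions in [12], [13].

*2) Two searches.* Building an entry is a search for a belief, given an index. A lookup is a search for an index, given a belief. Both use the routine Locate described below.

**Algorithm 2: Primal–Dual Table**

*Input:* an oracle that maps $x\in X$ to a vector $\alpha_x\in[0,1]^S$.

*Build.* For each $y\in\mathcal G$:

1. Run Locate on $X$ with $F(x)=\nabla\alpha_x+x-y$.
2. Store the set $\Gamma_y$ of vectors returned by the oracle during this run.
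3. Store as $\xi_y$ a queried point $x$ that minimizes $\alpha_x(x)+\frac12\|x-y\|^2$.

*Lookup.* Given $x\in X$:

1. Run Locate on $Y$ with $F(y)=\xi_{\hat y}-x$. Let $y_1,y_2,\dots$ be its queries.
2. Return a vector $\alpha\in\bigcup_j\Gamma_{\hat y_j}$ that maximizes $\alpha(x)$.

*3) Cutting-plane search.* Locate is the classical center-of-gravity method with rounded queries. It receives a polytope $Z$ and query access to a map $F:Z\to\mathbb R^d$. Set $\theta=\eta/(64d)$, $J=\lceil3d\ln(1/\theta)\rceil$ and $Z_0=Z$. For $j=1,\dots,J$, it performs the following steps.

1. If $Z_{j-1}$ has volume zero, stop. Otherwise compute its centroid $c_j$.
2. Obtain $z_j$ by rounding each coordinate of $(1-\theta)c_j$ up to a multiple of $\theta/d$.
3. Query $F(z_j)$, and set $Z_j=\{z\in Z_{j-1}:\langle F(z_j),z-z_j\rangle\le-\eta/2\}$.

## V. Complexity Analysis and Optimality Guarantee

This section states the guarantees and sketches the arguments. Complete proofs are in the appendices.

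### A. Error Decomposition

Let $\hat V_k(b)=\langle\mathrm{Lookup}_k(b),b\rangle$. Then

$$V^*-\hat V_K=\underbrace{(V^*-V_K)}_{\text{(I) truncation error}}+\underbrace{(V_K-\hat V_K)}_{\text{(II) accumulated table error}}.\tag{5}$$

Term (I) is at most $\gamma^K\le\epsilon/2$. For term (II), we show that each sweep multiplies the existing error bound by $\gamma$ and adds $4\eta$.

### B. Search Guarantee

**Lemma 1 (Search with an arbitrary field).** *Let $Z$ be a polytope with $[0,1/d]^d\subseteq Z\subseteq[-2,2]^d$, and let $F:Z\to[-4,4]^d$ be any map. The queries $z_j$ of Locate lie in $Z$, and*

$$\max_j\ \langle F(z_j),z-z_j\rangle\ge-\eta\qquad\text{for every }z\in Z.$$

Lemma 1 assumes neither continuity nor monotonicity of $F$. This matters because our fields come from inexact backups and from rounding to a grid. Guarantees of this form are known from the theory of accuracy certificates [18]. Appendix A proves the version we need.

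*Proof sketch.* Each cut removes the centroid, and with it a constant fraction of the volume. At the end, a small copy of $Z$ placed at $z$ no longer fits in the remaining polytope. A cut that removes a point of this copy gives the inequality.

### C. Table Guarantee

**Lemma 2 (Compression without error amplification).** *Let $G:X\to\mathbb R$ be convex, with a subgradient in $[-1,1]^d$ at every point. Suppose that the oracle of Algorithm 2 satisfies $\alpha_x(x)\ge G(x)$ for all $x\in X$. Then, for every $x\in X$, the lookup returns a vector $\alpha$ with $\alpha(x)\ge G(x)-3\eta$.*

The algorithm does not know $G$, and the oracle's vectors need not lie below $G$. We may therefore take $G$ to be $V_k$ minus the inherited error, and that error is not enlarged. Appendix B gives the proof.

*Proof sketch.* Let $g$ be a subgradient of $G$ at $x$. The build step guarantees that $\Gamma_y$ contains a vector whose value at $x$ is at least

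$$G(x)+\langle x+g-y,\ \xi_y-x\rangle+\tfrac12\|\xi_y-x\|^2-\eta.$$

The lookup finds an index at which the inner product is nearly nonnegative before rounding. Completing the square shows that rounding the index costs only $\mathcal O(h^2)$. A grid of width about $\sqrt\eta$ is therefore enough.

### D. Final Running Time and Matching Lower Bound

**Theorem 1 (Upper bound).** *Fix $d\ge1$. On every POMDP of belief dimension $d$, PDVI returns a number $\hat v$ and a deterministic finite-state controller $\pi$ such that*

$$V^*(b_0)-\epsilon\le\hat v\le V^\pi(b_0).$$

*It performs $\mathcal O\big(H(H/\epsilon)^{d/2}\log^2(H/\epsilon)\big)$ backups, and its running time is*

$$A\,O\,H\,(H/\epsilon)^{d/2}\cdot\mathrm{poly}(S,L).$$

Theorem 1 replaces the $(H/\epsilon)^d$ beliefs of a covering argument by essentially the square root of that number. The saving holds for the total running time as well as for the number of backups. One further lookup gives the same guarantee at any other belief in $\mathcal B$. The proof, in Appendix C, applies Lemma 2 once per sweep.

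SETH [19] asserts that, for every $\delta>0$, there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $\mathcal O(2^{(1-\delta)n})$. Call a POMDP *$p$-revealing* if, after each transition, it shows the new state with probability $p$ and a blank symbol otherwise.

**Theorem 2 (Lower bound).** *Assume SETH. Fix an integer $d\ge1$, rationals $\gamma\in(0,1)$ and $p\in[0,1)$, and constants $c,\zeta>0$. Consider the $p$-revealing POMDPs with $S=d+1$ states, discount $\gamma$, and all state-transition probabilities at least $1/(4S)$. No algorithm running in time $\mathcal O(N^c\epsilon^{-d/2+\zeta})$ performs either of the following tasks on this class:*

*(a) approximate $V^*(b_0)$ within $\epsilon$;*

*(b) given also a history, whose length is counted in $N$, return an action so that the induced deterministic policy is $\epsilon$-optimal from $b_0$.*

Together, the two theorems show that under SETH

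$$\mu(d,\gamma)=d/2\qquad\text{for every }d\ge1\text{ and every rational }\gamma\in(0,1).$$

The lower bound is not caused by the size of the output, since the hard instances have optimal controllers with $\mathcal O(\log(1/\epsilon))$ nodes. They have $\epsilon^{-o(1)}$ actions, and for $p>0$ they satisfy the observability condition of [8]. The range of $p$ is sharp, because $p=1$ gives an ordinary Markov decision process. Some complexity assumption is also needed: for fixed $\gamma$, depth-first tree search uses polynomial space, so $\mu(d,\gamma)=0$ if $\mathrm P=\mathrm{PSPACE}$. Appendix D proves Theorem 2.

*Proof sketch.* Splitting integers into $d$ digits turns Subset Sum with target $T$ into a problem about vectors with entries of size about $T^{1/d}$. Actions choose items and add their vectors to the fine position of the belief. The increment of a squared norm under a translation is affine, so it can be paid as a reward. These rewards telescope to a negative multiple of the squared distance from the target. A scoring rule on the coarse position forces the choices to be made in order. Missing the target then costs about $T^{-2/d}$, up to a factor subexponential in the number of items. An exponent below $d/2$ would therefore solve Subset Sum faster than SETH allows [20].

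## VI. Conclusion and Future Work

We showed that POMDP planning in belief dimension $d$ takes time $\epsilon^{-d/2}$, up to factors polynomial in the input length and the horizon. Under SETH, this exponent is optimal for every dimension and discount factor.

Three questions remain. First, our lower bound concerns the exponent of $1/\epsilon$, and we do not know whether the factor $H^{d/2}$ is necessary. Second, covering-number bounds can be smaller than ours when the reachable beliefs are sparse in their affine hull, so an instance-dependent form of the square-root saving would be useful. Third, it remains to determine the exponents of the heuristic search solvers used in practice.

## Appendix A: Proof of Lemma 1

We use Grünbaum's theorem [21]: a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume.

For $f\in[-4,4]^d$ and $z,z'\in Z$, we have

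$$\theta\,|\langle f,z-z'\rangle|\le16d\theta=\eta/4.\tag{6}$$

The rounding gives $z_j=(1-\theta)c_j+\theta u$ for some $u\in[0,1/d]^d\subseteq Z$. Hence $z_j\in Z$. Since $c_j-z_j=\theta(c_j-u)$, inequality (6) gives $\langle F(z_j),c_j-z_j\rangle\ge-\eta/4$. Every $z\in Z_j$ therefore satisfies

$$\langle F(z_j),z-c_j\rangle\le-\eta/4<0.$$

If $F(z_j)=0$, then $Z_j$ is empty. Otherwise $Z_j$ misses a closed halfspace that contains $c_j$. In both cases, $\operatorname{vol}Z_j\le(1-1/e)\operatorname{vol}Z_{j-1}$. Since $(1-1/e)^3<1/e$, the final polytope has volume less than $\theta^d\operatorname{vol}Z$. This also holds if Locate stops early.

Fix $z\in Z$. The set $(1-\theta)z+\theta Z$ lies in $Z$ and has volume $\theta^d\operatorname{vol}Z$. It therefore contains a point $z'$ outside the final polytope. For some $j$, this means $\langle F(z_j),z'-z_j\rangle>-\eta/2$. Write $z'=(1-\theta)z+\theta u'$ with $u'\in Z$. Then $z-z'=\theta(z-u')$, and (6) yields

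$$\langle F(z_j),z-z_j\rangle>-\eta/2-\eta/4\ge-\eta.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

By (2), both uses of Locate in Algorithm 2 satisfy the hypotheses of Lemma 1. Fix $x\in X$ and a subgradient $g\in[-1,1]^d$ of $G$ at $x$. Put $y^*=x+g\in Y$.

### A. Guarantee for One Entry

Fix $y\in\mathcal G$ and write $\xi=\xi_y$. Let $x_1,x_2,\dots$ be the queries made while building this entry. Define

$$\psi_j(u)=\alpha_{x_j}(u)+\tfrac12\|u-y\|^2.$$

Each $\psi_j$ is convex, and $\nabla\psi_j(x_j)=F(x_j)$. By Lemma 1, some $j$ satisfies $\psi_j(x)\ge\psi_j(x_j)-\eta$. The choice of $\xi$ and the hypothesis on the oracle give

$$\psi_j(x_j)\ge\alpha_\xi(\xi)+\tfrac12\|\xi-y\|^2\ge G(\xi)+\tfrac12\|\xi-y\|^2.$$

Consequently,

$$\max_{\alpha\in\Gamma_y}\alpha(x)\ge G(\xi)+\tfrac12\|\xi-y\|^2-\tfrac12\|x-y\|^2-\eta.$$

Now substitute $G(\xi)\ge G(x)+\langle g,\xi-x\rangle$ and

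$$\tfrac12\|\xi-y\|^2-\tfrac12\|x-y\|^2=\langle x-y,\xi-x\rangle+\tfrac12\|\xi-x\|^2.$$

We obtain, for every $y\in\mathcal G$,

$$\max_{\alpha\in\Gamma_y}\alpha(x)\ge G(x)+\langle y^*-y,\ \xi_y-x\rangle+\tfrac12\|\xi_y-x\|^2-\eta.\tag{7}$$

### B. Guarantee for the Lookup

Apply Lemma 1 to the lookup, at the point $y^*$. It provides a query $y_j$ such that $u=\xi_{\hat y_j}-x$ satisfies $\langle u,y^*-y_j\rangle\ge-\eta$. By (4),

$$\langle y^*-\hat y_j,u\rangle+\tfrac12\|u\|^2\ \ge\ -\eta+\langle y_j-\hat y_j,u\rangle+\tfrac12\|u\|^2\ \ge\ -\eta-\tfrac12\|y_j-\hat y_j\|^2\ \ge\ -2\eta.$$

Inequality (7) with $y=\hat y_j$ shows that $\Gamma_{\hat y_j}$ contains a vector of value at least $G(x)-3\eta$ at $x$. The lookup examines this set. $\blacksquare$

## Appendix C: Proof of Theorem 1

### A. Coordinates

Start with the list $(b_0)$. For each listed vector $u$ and each pair $(a,o)$, append $uM_{a,o}$ if it is linearly independent of the current list. Every listed vector is a multiple of a reachable belief, and the final span is invariant. The procedure therefore returns a basis of $\mathcal L$ after at most $(d+1)AO$ tests.

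The polytope $\mathcal B$ has dimension $d$ and is defined within its affine hull by $S$ inequalities, so it has at most $S^d$ vertices. We can enumerate them and find $\nu_0,\dots,\nu_d$ in time $\mathrm{poly}(S,L)$.

For $i\in[d]$, replacing $\nu_i$ by a vertex $b(x)$ multiplies the volume of the simplex by $|x_i|$. Maximality gives $|x_i|\le1$ at every vertex of $X$, and hence on all of $X$. The set $X$ contains the origin and the $d$ unit vectors, so it contains $[0,1/d]^d$. Finally, $(\nabla\alpha)_i=\langle\alpha,\nu_i\rangle-\langle\alpha,\nu_0\rangle\in[-1,1]$. This proves (2).

### B. Accuracy

We prove by induction that

$$\hat V_k(b)\ge V_k(b)-4H\eta\qquad\text{for all }b\in\mathcal B.\tag{8}$$

The claim holds for $k=0$. Assume it for $k-1$. By (3),

$$\langle\alpha_a,b\rangle=(1-\gamma)\langle r_a,b\rangle+\gamma\sum_o\Pr(o\mid b,a)\,\hat V_{k-1}(b^{a,o}).$$

The successor beliefs lie in $\mathcal B$, and rounding loses at most $\eta$. Comparing with (1), we get

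$$\langle\mathrm{Backup}_k(b),b\rangle\ge V_k(b)-4\gamma H\eta-\eta.$$

The right-hand side is convex. By (2), it has a subgradient in $[-1,1]^d$ at every point. Lemma 2 therefore gives

$$\hat V_k\ge V_k-4\eta(\gamma H+1)=V_k-4H\eta,$$

which is (8). Since $4H\eta\le\epsilon/2$, decomposition (5) yields $\hat v\ge V^*(b_0)-\epsilon$.

### C. Value of the Controller

We claim that the controller started at a node $\alpha$ in hidden state $s$ has value at least the $s$-th entry of $\alpha$. This holds for the initial zero node because rewards are nonnegative.

The true value vector of any other node satisfies (3), with the true value vectors of its successors on the right-hand side. The matrices $M_{a,o}$ are nonnegative, and stored entries are rounded down. The claim follows by induction on the sweep. Hence $V^\pi(b_0)\ge\hat v$.

### D. Running Time

There are at most $K|\mathcal G|J$ backups. Since $\eta\ge\epsilon/(16H)$, inequality (4) gives the stated count. Each backup makes $AO$ lookups. Each lookup reads at most $J$ table entries and compares at most $J^2$ vectors. Both $H$ and $1/\epsilon$ are at most $2^L$, so $J=\mathcal O(L)$ and $K=\mathcal O(HL)$.

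It remains to bound the cost of arithmetic. Entries of stored vectors are multiples of $\eta$, and coordinates of queries are multiples of $\theta/d$. They have $\mathcal O(L)$ bits in every sweep. Successor beliefs, their coordinates, and the values of $F$ therefore have $\mathrm{poly}(S,L)$ bits.

Each polytope in Locate is defined by at most $S+2d+J$ inequalities of this bit length. In fixed dimension, vertex enumeration and triangulation compute its volume and centroid in polynomial time. A centroid affects later inequalities only through its rounded query, so bit lengths do not accumulate. The total time is $AO\,K|\mathcal G|\cdot\mathrm{poly}(S,L)$, as claimed. $\blacksquare$

## Appendix D: Proof of Theorem 2

We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay [20].

> Under SETH, for every $\zeta'>0$ there is a $\delta>0$ such that Subset Sum with $n$ positive integers and target $T$ cannot be solved in time $\mathcal O(T^{1-\zeta'}2^{\delta n})$.

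We may assume $\zeta<d/2$. Constants in this appendix may depend on $d,\gamma,p,c$ and $\zeta$.

### A. From Subset Sum to Vector Choices

Let the items be $u_1,\dots,u_n\in[T]$, with $n\ge2$. Put $B=\lfloor T^{1/d}\rfloor+1$. Let $\bar u_i\in\{0,\dots,B-1\}^d$ be the vector of base-$B$ digits of $u_i$. A subset has sum $T$ exactly when the sum of its digit vectors belongs to

$$\Big\{\tau\in\{0,\dots,nB-1\}^d:\ \sum_{j=1}^d\tau_jB^{j-1}=T\Big\}.$$

Given $\tau_1,\dots,\tau_{j-1}$, the equation determines $\tau_j$ modulo $B$. The set thus has at most $n^d$ elements and can be enumerated in polynomial time. We build one POMDP for each element $\tau$.

Partition $[n]$ into $m=\lceil\sqrt n\rceil$ groups, each of size at most $m$ and possibly empty. A *choice at step $t$* is a pair $a=(t,I)$, where $I$ is a subset of group $t$. Form the vector

$$\sum_{i\in I}\bar u_i-\mathbf 1\{t=1\}\,\tau\ \in\mathbb Z^d,$$

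and append the negative of its coordinate sum. Call the result $w_a\in\mathbb Z^S$. Its coordinates sum to zero, and $\|w_a\|\le W:=2dnB$. Define

$$\mathrm{OPT}=\min_{a_1,\dots,a_m}\Big\|\sum_{t=1}^mw_{a_t}\Big\|^2,$$

where $a_t$ ranges over the choices at step $t$. Then $\mathrm{OPT}=0$ if some subset has digit sum $\tau$, and $\mathrm{OPT}\ge1$ otherwise.

### B. Construction of the POMDP

Set

$$\beta=\gamma(1-p),\quad\lambda=\frac1{2Sm},\quad\rho=\frac\lambda{12},\quad\phi=\frac{(1-\gamma)\lambda^2}8,\quad\kappa=\frac{\phi\,(\beta\rho)^m}{4W^2}.$$

*Anchors.* The anchors are the vertices $e_1,\dots,e_S$ and the points

$$q_t=\tfrac1S\mathbf 1+t\lambda(e_1-e_2),\qquad t=0,\dots,m.$$

Every coordinate of $q_t$ is at least $1/(2S)$, and distinct anchors are at distance at least $\lambda$. The *cell* of an anchor $q$ is $C_q=\{b\in\Delta:\|b-q\|\le\lambda/4\}$. The cells are disjoint. The initial belief is $b_0=q_0$.

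*Actions.* Each action $a$ has a source anchor $q_a^-$, a target anchor $q_a^+$ and a displacement $v_a$.

- Each choice $a$ at step $t$ is an action, with $q_a^-=q_{t-1}$, $q_a^+=q_t$ and $v_a=\rho^tw_a/W$.
- Each of the anchors $q_m,e_1,\dots,e_S$ is the source of one *idle* action, with $q_a^+=q_m$ and $v_a=0$.

*Transitions.* Row $s$ of the transition matrix $P_a$ is $q_a^++\rho(e_s-q_a^-)+v_a$. Its entries sum to one, and each is at least $1/(2S)-2\rho\ge1/(4S)$. For every $b\in\Delta$,

$$bP_a=q_a^++\rho(b-q_a^-)+v_a\ \in\ C_{q_a^+},\tag{9}$$

because $(\sqrt2+1)\rho\le\lambda/4$.

Observations are $p$-revealing. The next belief is therefore $bP_a$ with probability $1-p$, and $e_s$ with probability $p\,(bP_a)_s$. In either case it lies in a cell.

*Rewards.* Define the rescaled offset $\sigma_t(b)=W\rho^{-t}(b-q_t)$. For a choice $a$ at step $t$, equation (9) gives

$$\sigma_t(bP_a)=\sigma_{t-1}(b)+w_a.\tag{10}$$

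For such an action, put

$$f_a(b)=-\kappa\,\beta^{-(t-1)}\big(2\langle\sigma_{t-1}(b),w_a\rangle+\|w_a\|^2\big).$$

For idle actions, put $f_a=0$. Each $f_a$ is affine, and on $\Delta$ it satisfies

$$|f_a|\le\kappa\beta^{-m}\big(2\sqrt2\,\rho^{-m}+1\big)W^2\le\phi.$$

To enforce the order of the choices, we use the quadratic scoring rule [22] as a shaping potential [23]. For an anchor $q$, let

$$\ell_q(b)=2\langle q,b\rangle-\|q\|^2=\|b\|^2-\|b-q\|^2.$$

Then $|\ell_q|\le1$ on $\Delta$, and $\ell_{e_s}(e_s)=1$. Define

$$R_a(b)=\ell_{q_a^-}(b)-\beta\,\ell_{q_a^+}(bP_a)-\gamma p+f_a(b).$$

This function is affine, so $R_a(b)=\sum_sb_sR_a(e_s)$, and it satisfies $|R_a|\le3$. The POMDP has rewards $r_a(s)=(R_a(e_s)+3)/6\in[0,1]$. Let $U$ be the optimal *unnormalized* discounted value for the rewards $R_a$. Then

$$V^*=\tfrac12+\tfrac{1-\gamma}6\,U.\tag{11}$$

### C. The Optimal Value

For $b\in C_q$, put $D(b)=U(b)-\ell_q(b)$. This defines a bounded function on the union of the cells. Substitute it into the Bellman equation for $U$, using (9) and $U(e_s)=D(e_s)+1$. For $b\in C_q$, we obtain

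$$D(b)=\max_a\Big\{\big[\ell_{q_a^-}(b)-\ell_q(b)\big]+f_a(b)+\beta D(bP_a)+\gamma p\sum_s(bP_a)_sD(e_s)\Big\}.\tag{12}$$

Call $a$ *legal* in $C_q$ if $q_a^-=q$. Every cell has a legal action. The term in square brackets is zero for a legal action. For an illegal action, it equals

$$\|b-q\|^2-\|b-q_a^-\|^2\le(\lambda/4)^2-(3\lambda/4)^2=-\lambda^2/2.$$

Since $\beta+\gamma p=\gamma$, equation (12) implies $\|D\|_\infty\le\phi+\gamma\|D\|_\infty$. Hence $\|D\|_\infty\le\lambda^2/8$. The last three terms in (12) thus have total absolute value at most $\phi+\gamma\lambda^2/8=\lambda^2/8$. It follows that *every illegal action falls short of the maximum in (12) by at least $\lambda^2/4$.*

In the cells of $q_m,e_1,\dots,e_S$, the only legal action is idle, and its successors remain in these cells. On their union, $\sup|D|\le\gamma\sup|D|$, so $D=0$ there. For $b\in C_{q_{t-1}}$ with $t\in[m]$, equation (12) becomes

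$$D(b)=\max_{a\text{ a choice at step }t}\{f_a(b)+\beta D(bP_a)\}.\tag{13}$$

Take choices $a_1,\dots,a_m$ at steps $1,\dots,m$, and set $b^{(0)}=b_0$ and $b^{(t)}=b^{(t-1)}P_{a_t}$. By (10), $\sigma_t(b^{(t)})=\sum_{j\le t}w_{a_j}$, and

$$\beta^{t-1}f_{a_t}(b^{(t-1)})=-\kappa\big(\|\sigma_t(b^{(t)})\|^2-\|\sigma_{t-1}(b^{(t-1)})\|^2\big).\tag{14}$$

Unrolling (13) and summing (14) gives $D(b_0)=-\kappa\,\mathrm{OPT}$. Since $\ell_{q_0}(q_0)=1/S$, equation (11) yields

$$V^*(b_0)=\frac12+\frac{1-\gamma}6\Big(\frac1S-\kappa\,\mathrm{OPT}\Big).\tag{15}$$

An optimal controller follows a minimizing sequence of choices until it finishes or a state is revealed. It then plays the legal idle actions. It needs only $m+S+1$ nodes.

### D. Recovering the Answer

Set $\epsilon=(1-\gamma)\kappa/18$.

*Task (a).* By (15), the value for $\mathrm{OPT}=0$ is a known number, and it exceeds every value for $\mathrm{OPT}\ge1$ by at least $3\epsilon$. An estimate within $\epsilon$ decides which case holds.

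*Task (b).* Run the algorithm for $m$ steps with blank observations, and let $a_1,\dots,a_m$ be its actions. Accept if each $a_t$ is a choice at step $t$ and $\sum_tw_{a_t}=0$. Acceptance implies $\mathrm{OPT}=0$.

Conversely, suppose that $\mathrm{OPT}=0$. By (11), an $\epsilon$-optimal policy loses at most $\kappa/3$ relative to $U(b_0)$. Telescoping the Bellman equation shows that this loss is the expected discounted sum of the policy's shortfalls in (12). All shortfalls are nonnegative. The shortfall at step $t$ of the all-blank history has weight $\gamma^{t-1}(1-p)^{t-1}=\beta^{t-1}$.

If some $a_t$ were illegal, the loss would be at least $\beta^m\lambda^2/4\ge\kappa$. All the actions are therefore legal, and by (9) each $a_t$ is a choice at step $t$. By (13) and (14), their weighted shortfalls sum to

$$D(b_0)+\kappa\Big\|\sum_tw_{a_t}\Big\|^2=\kappa\Big\|\sum_tw_{a_t}\Big\|^2.$$

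This is at most $\kappa/3$, and the vector has integer entries. Hence it is zero, and the test accepts.

### E. Running Time of the Reduction

Each POMDP has at most $m2^m+S+1$ actions. Its numbers have $\mathcal O(m\log m+\log T)$ bits. Its encoding length and its construction time are therefore $2^{\mathcal O(\sqrt n)}\,\mathrm{poly}(\log 2T)$. Since $W\le4dnT^{1/d}$,

$$1/\epsilon=\mathcal O\big(W^2\lambda^{-2}(\beta\rho)^{-m}\big)\le T^{2/d}\,2^{\mathcal O(\sqrt n\log n)}.$$

We also have $1/\epsilon\ge\rho^{-m}\ge m^m$. This gives the bounds on the number of actions and on the controller size stated after Theorem 2.

Suppose that an algorithm for either task runs in time $\mathcal O(N^c\epsilon^{-d/2+\zeta})$. Calling it at most $m$ times for each of the at most $n^d$ vectors $\tau$ solves Subset Sum in time

$$T^{1-2\zeta/d}\,\mathrm{poly}(\log 2T)\,2^{\mathcal O(\sqrt n\log n)}.$$

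This is $\mathcal O(T^{1-\zeta/d}\,2^{\delta n})$ for every $\delta>0$, which contradicts [20] under SETH. $\blacksquare$
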